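\documentclass[11pt, reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\uL}{\underline{L}}
\newcommand{\fold}[1]{\langle #1\rangle}

\begin{document}
\title{THE COST OF A FINITE CLOCK IN THE CONTROL OF MARKOV PROCESSES WITH SMOOTH AGE-DEPENDENT TRANSITION RATES}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent An optimal control for a Markov process with age-dependent transition rates generally needs to know the age. We ask what is lost if the controller must keep time with a freely designed Markov chain on $k$ phases. We assume that the rates and costs are bounded and have two bounded continuous derivatives in the age, that the total jump rates are bounded away from zero, and that the optimal action is unique at almost every age. We prove that $k$ times the least excess cost converges, and we compute the limit. This is done for the discounted cost on a countable state space, and for the average cost on a finite state space with a uniformly accessible state. Cycles in the chain can lower the limit only if the optimal action is eventually periodic in the age. An example shows that the limit is discontinuous in the rates.
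\end{abstract}

\section{Introduction}
We consider the controlled jump processes of Ghosh and Saha \cite{GS}. The rate $\lambda_{ij}(y,u)$ of a jump from $i$ to $j$ depends on the action $u$ and on the age $y$, which is the time elapsed since the last jump. What distinguishes this model from a semi-Markov decision process is that the action may follow the age during a sojourn. To use this freedom the controller needs an exact clock. We ask how much of the benefit survives when the controller is itself a Markov chain with finitely many states.

As an illustration, take the machine exposed to shocks in \cite{GS}. The longer it stays in one condition, the more likely it is that the next shock does double damage. The best maintenance effort therefore varies with the age. Suppose that the effort is set by a device with $k$ internal phases. The device sees the condition of the machine, but has no other way of telling time than its own exponentially distributed transitions. Its designer faces a conflict. Many short phases keep time well but are soon used up, and a timing error made early in a sojourn spoils all later decisions in that sojourn. The designer may also try branching, backward transitions, mixed actions, or cycles which use a phase more than once. We determine, to first order in $1/k$, the best that any such design can do.

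Let us describe the answer. We assume bounded data with two bounded continuous derivatives in the age, total jump rates bounded away from zero, and an optimal action $u_j^*(y)$ in each state $j$ which is unique for almost every $y$. Suppose that at age $y$ the controller misreads the age by a small amount $h$, and keeps this error until the next jump. The expected cost of the mistake, seen from the start of the sojourn, is $\sigma_j(y)h^2+o(h^2)$. The function $\sigma_j$ is nonincreasing and is given explicitly by \eqref{mu} below. Put
\begin{equation}\label{g1}
\gamma_j=\int_0^\infty\sqrt{\sigma_j(y)}\,dy ,
\end{equation}
unless $u_j^*$ is eventually periodic without being eventually constant. In that case let $p$ be its least period and $y_*$ the age at which periodicity begins, and put
\begin{equation}\label{g2}
\gamma_j=\int_0^{y_*}\sqrt{\sigma_j(y)}\,dy+\int_{y_*}^{y_*+p}\Bigl(\sum_{n\ge0}\sigma_j(y+np)\Bigr)^{1/2}dy .
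\end{equation}
Let $V_\alpha$ be the discounted value function and $V_\alpha^k$ the infimum of the cost over $k$-phase controllers. We prove that
\[
\lim_{k\to\infty}k\bigl(V_\alpha^k(i)-V_\alpha(i)\bigr)=\sum_jN_\alpha(i,j)\,\gamma_j^2 ,
\]
where $N_\alpha(i,j)$ is the expected discounted number of sojourns in $j$ under the optimal control. For the average cost, on a finite state space with a uniformly accessible state, the same formula holds with the number of sojourns per unit time in place of $N_\alpha$. The limit is attained by a line of phases laid out with density approximately proportional to $\sqrt{\sigma_j}$ in case \eqref{g1}, and by a line leading into a cycle in case \eqref{g2}. The main work is to show that no other chain does better.

The closest earlier result is the theorem of Aldous and Shepp \cite{AS}: the absorption time of a chain with $k$ transient states has squared coefficient of variation at least $1/k$, with equality for the Erlang law. O'Cinneide \cite{OC} strengthened this to majorization, and a discrete time counterpart is given in \cite{Ol}. These results concern convex functions of a single hitting time. Our loss is a bounded functional of the whole path of the chain, the actions affect the length of the sojourn, and the optimal action may switch infinitely often or vary continuously. The last step of our lower bound, which estimates a quadratic variation by counting states, is the idea of \cite{AS}. The new step is to extract from an arbitrary nearly optimal controller a ``displayed age'', whose quadratic variation must be paid for in excess cost.

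Phases have long been used to approximate the controlled system itself; see for example \cite{YS}. Barato and Seifert \cite{BS} replace a periodic protocol by a ring of exponential phases and show convergence as the ring grows. Xuereb et al.\ \cite{X} study the effect of an imperfect timer on quantum gates. Kutay et al.\ \cite{KES} bound from below the loss of finite memory controllers in discrete time, but their controllers know the time. Zhong \cite{Z} finds the leading cost of holding actions fixed between update times. We know of no earlier determination of the first order loss of the best $k$-phase controller. Our allocation of phases is analogous to the point densities of quantization theory \cite{GN}, and our identification of ages with the same future is analogous to the Nerode equivalence for automata \cite{N}.

Section 2 sets up the model and defines $\sigma$ and $\gamma$. Section 3 solves the problem for a single sojourn. Sections 4 and 5 treat the discounted and the average cost.

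\section{Mathematical Model and Preliminaries}
The state space $S$ is finite or countable, the action set $U$ is a compact metric space, and $c(i,y,u)\ge0$ is the running cost. Put $\Lambda_i=\sum_{j\ne i}\lambda_{ij}$. Functions of $u$ are extended by integration to the set $\mathcal P(U)$ of probability measures, without change of notation. We assume throughout:

\medskip\noindent\textbf{(A1)} There are constants with $0<m\le\Lambda_i(y,u)\le M$ for all $i,y,u$.

\medskip\noindent\textbf{(A2)} For each $i$, the map $(y,u)\mapsto\bigl(c(i,y,u),(\lambda_{ij}(y,u))_{j\neq i}\bigr)\in\mathbb R\times\ell^1$ is twice differentiable in $y$. The map and its two derivatives are jointly continuous, and are bounded uniformly in $i,y,u$.

\medskip
A \emph{schedule} is a measurable map $v:[0,\infty)\to\mathcal P(U)$, up to null sets. In the set $\R$ of schedules, $v^n\to v$ means that $\int g(t,v^n_t)dt\to\int g(t,v_t)dt$ for all $g\in L^1([0,\infty);C(U))$. This makes $\R$ compact and metrizable \cite[Chap.~4]{D}, and we fix a metric $d$. If $v$ is used during a sojourn in $i$, the sojourn ends at age $t$ with a jump to $j$ with density
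\begin{equation}\label{dens}
\lambda_{ij}(t,v_t)\exp\Bigl(-\int_0^t\Lambda_i(s,v_s)ds\Bigr).
\end{equation}
The age-dependent controls of \cite{GS} use one fixed schedule in each state.

A \emph{$k$-phase clock} consists of a Markov chain $Z$ on $k$ points, with arbitrary finite constant rates $q(z,z')$, and an action $a(z)\in\mathcal P(U)$ for each phase $z$. Started from a given phase, it produces the random schedule $A_t=a(Z_t)$. The clock is \emph{simple} if its actions lie in $U$ and every phase has at most one successor.

A \emph{$k$-phase controller} consists of a $k$-phase clock for each state, an initial phase, and a reset rule. At each jump of the state, this rule chooses a new phase, possibly at random, from the old state, the old phase and the new state. The process is constructed sojourn by sojourn. Let $T_n$ be the $n$th jump time of the state, with $T_0=0$, and let $X_n$ be the state entered at $T_n$. The clock of $X_n$, run with fresh randomness from the chosen phase, produces a schedule $A^n$. Given the past and $A^n$, the sojourn has the law \eqref{dens} with $v=A^n$.

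Both cost criteria will be reduced to the following \emph{sojourn problem}. Its data are two real functions $f,\beta$ on $[0,\infty)\times U$ which satisfy:

\medskip\noindent\textbf{(B1)} The functions $f,\beta$ and their first two derivatives in $y$ are jointly continuous and bounded in absolute value by $B$, and $\beta\ge b>0$.

\medskip\noindent
The letter $C$ denotes constants which depend only on $b$ and $B$. For an initial age $x\ge0$ and $v\in\R$, define
\[
D_t(x,v)=\exp\Bigl(-\int_0^t\beta(x+s,v_s)ds\Bigr),\qquad F(x,v)=\int_0^\infty D_t(x,v)f(x+t,v_t)\,dt ,
\]
\[
\varphi(x)=\inf_{v\in\R}F(x,v),\qquad H(y,u)=f(y,u)-\beta(y,u)\varphi(y).
\]
Put $H^*(y)=\min_uH(y,u)$ and $\ell=H-H^*\ge0$.

\begin{lem}\label{reg}
Assume (B1). Then $F$, $F_x$ and $F_{xx}$ are jointly continuous on $[0,\infty)\times\R$ and bounded by $C$. Moreover $\varphi'=-H^*$, this function is Lipschitz, and
\begin{equation}\label{excess}
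F(x,v)-\varphi(x)=\int_0^\infty D_t(x,v)\,\ell(x+t,v_t)\,dt .
\end{equation}
\end{lem}
\begin{proof}
Differentiate at most twice under the integral sign. The integrand becomes a finite sum of terms $G_t(x,v)\,\partial_y^lf(x+t,v_t)$, where $G_t$ is $D_t$ times a polynomial in the integrals $\int_0^t\partial_y^r\beta(x+s,v_s)ds$. Each $G_t$ is continuous in $(x,v)$ and bounded by $C(1+t^2)e^{-bt}$. If $(x_n,v^n)\to(x,v)$, dominated convergence allows us to replace $G_t(x_n,v^n)\,\partial_y^lf(x_n+t,v^n_t)$ by $G_t(x,v)\,\partial_y^lf(x+t,v^n_t)$. The integral of the latter converges by the definition of the topology. This proves the first assertion.

The map
\[
\psi\mapsto\int_0^\infty e^{-Bt}\min_u\bigl[f(\cdot+t,u)+(B-\beta(\cdot+t,u))\psi(\cdot+t)\bigr]dt
\]
is a contraction of $C_b[0,\infty)$ with modulus $1-b/B$. Its fixed point satisfies $\psi'=-\min_u(f-\beta\psi)$. Thus $\psi'$ is bounded, and therefore also Lipschitz. Integrating the derivative of $t\mapsto D_t(x,v)\psi(x+t)$ gives \eqref{excess} with $\psi$ in place of $\varphi$, also in the definition of $\ell$. The right side is nonnegative, and it vanishes for a measurable selection of minimisers. Hence $\psi=\varphi$.
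\end{proof}

For the rest of this section and in Section 3 we assume (B1) and:

\medskip\noindent\textbf{(B2)} For almost every $y$, the function $H(y,\cdot)$ has only one minimiser in $U$.

\medskip\noindent
Let $\Y$ be the set of such $y>0$, and let $u^*(y)$, $y\geq0$, be a measurable selection of minimisers. Since $U$ is compact, $u^*$ is continuous at every point of $\Y$. By \eqref{excess}, the schedule $v^y=u^*(y+\cdot)$ is the only minimiser of $F(y,\cdot)$. Since $\R$ is compact, $y\mapsto v^y$ is continuous. Put $w(y)=D_y(0,v^0)$.

\begin{lem}\label{stab}
Let $0\le T<\infty$, and let $G\ge0$ be continuous on $[0,T]\times\R$ with $G(y,v^y)=0$ for all $y$. For every $\varepsilon>0$ there is a $K<\infty$ such that
\[
G(y,v)\le\varepsilon+K\bigl(F(y,v)-\varphi(y)\bigr)\quad\text{on }[0,T]\times\R .
\]
\end{lem}
\begin{proof}
The function $G$ is bounded, and $F-\varphi$ is continuous and positive on the compact set $\{G\ge\varepsilon\}$.
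\end{proof}

For $y\in\Y$ define
\[
W(y)=F_{xx}(y,v^y)+H_y(y,u^*(y)),\qquad \sigma(y)=\tfrac12\,w(y)W(y).
\]
Here $H_y$ is the derivative of $H$ in its first argument. We call $\sigma$ the \emph{timing sensitivity}.

\begin{lem}\label{sens}
For $y\in\Y$ we have $F_x(y,v^y)=\varphi'(y)$, $W(y)=F_{xx}(y,v^y)-\varphi''(y)$, and
\begin{equation}\label{shift}
\sigma(y)=\lim_{h\to0}h^{-2}\,w(y)\bigl[F(y+h,v^y)-\varphi(y+h)\bigr].
\end{equation}
The function $\sigma$ is nonincreasing, and $0\le\sigma(y)\le Ce^{-by}$. The distribution
\[
\mu=H_{yy}(y,u^*(y))\,dy-(H^*)''
\]
is a nonnegative measure on $(0,\infty)$, and for almost every $y$
\begin{equation}\label{mu}
\sigma(y)=\frac12\int_{(y,\infty)}w\,d\mu .
\end{equation}
\end{lem}
\begin{proof}
The increment $H^*(y+h)-H^*(y)$ lies between the values of $H(y+h,u)-H(y,u)$ at $u=u^*(y+h)$ and at $u=u^*(y)$. Hence $-\varphi''(y)=(H^*)'(y)=H_y(y,u^*(y))$ on $\Y$. The bracket in \eqref{shift} is nonnegative and vanishes at $h=0$. So its first derivative there is zero, and its second derivative is $W(y)$. This gives the first three assertions and the bounds on $\sigma$.

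For $y<y'$ in $\Y$, discard the part $t<y'-y$ of the integral in \eqref{excess}. This gives
\[
F(y+h,v^y)-\varphi(y+h)\ge D_{y'-y}(y+h,v^y)\bigl[F(y'+h,v^{y'})-\varphi(y'+h)\bigr].
\]
The first factor on the right tends to $w(y')/w(y)$ as $h\to0$. Therefore $\sigma(y)\ge\sigma(y')$.

Finally, $\Phi(y,h)=F(y+h,v^y)$ satisfies
\[
\Phi(y,h)-\Phi(y',h)=\int_y^{y'}\bigl[f(s+h,u^*(s))-\beta(s+h,u^*(s))\Phi(s,h)\bigr]ds .
\]
Differentiating twice at $h=0$ shows that $F_{xx}(y,v^y)$ is absolutely continuous in $y$, with derivative $\beta W-H_{yy}$ evaluated at $(y,u^*(y))$. Thus $W'=\beta W-\mu$ as distributions. Now $W=2\sigma/w$ is locally of bounded variation and $w'=-\beta w$. Hence $\mu$ is a measure and $2\sigma'=-w\mu$. Since $\sigma$ decreases to zero, $\mu\ge0$ and \eqref{mu} follows.
\end{proof}

From now on $\sigma$ denotes the right continuous version on $[0,\infty)$, and we put $\bar y=\inf\{y:\sigma(y)=0\}\in[0,\infty]$.

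We call the problem \emph{periodic} if $u^*$ agrees almost everywhere on some half-line with a periodic function $\tilde u$ which is not almost everywhere constant. Periods are understood up to null sets. Two periodic functions which agree almost everywhere on a half-line do so on $\mathbb R$, so $\tilde u$ is unique. Its periods form a proper closed subgroup $p\mathbb Z$ of $\mathbb R$, with $p>0$. Let $y_*\geq0$ be the least age such that $u^*=\tilde u$ almost everywhere on $[y_*,\infty)$. The \emph{dial} is the interval $\DD=[0,y_*+p)$. The \emph{reading} $\fold y$ of an age $y$ is $y$ itself if $y<y_*$, and is otherwise the point of $[y_*,y_*+p)$ congruent to $y$ modulo $p$.

If the problem is not periodic, we put $\DD=[0,\infty)$ and $\fold y=y$. In both cases define
\[
\hat\sigma(x)=\sum_{y:\fold y=x}\sigma(y),\qquad \gamma=\int_\DD\sqrt{\hat\sigma(x)}\,dx<\infty .
\]
This agrees with \eqref{g1} and \eqref{g2}.

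\begin{lem}\label{dial}
If $y,y'<\bar y$ and $v^y=v^{y'}$, then $\fold y=\fold{y'}$.
\end{lem}
\begin{proof}
Let $y<y'$. Then $u^*$ agrees almost everywhere on $[y,\infty)$ with a function of period $y'-y$. If this function were almost everywhere constant, \eqref{shift} would give $\sigma=0$ on $(y,\infty)$, contrary to $y<\bar y$. So the problem is periodic and this function is $\tilde u$. Hence $y\ge y_*$ and $y'-y\in p\mathbb Z$.
\end{proof}

\section{The Loss in a Single Sojourn}
For a given clock, the loss incurred by starting in phase $z$ when the true age is $x$ is
\[
L(z,x)=\E_zF(x,A)-\varphi(x)\ge0 .
\]
Let $\Delta_k$ be the infimum of $L(z,0)$ over all $k$-phase clocks and initial phases $z$. Let $\Delta_k^s\ge\Delta_k$ be the infimum over simple clocks.

\begin{lem}\label{upper}
We have $\Delta_k^s\le C/k$ for all $k$, and $\limsup_k k\Delta_k^s\le\gamma^2$.
\end{lem}
\begin{proof}
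\emph{Step 1: two constructions.} Fix $\varepsilon\in(0,1]$ and put $b_0=\log(1+b)\le b$. We shall choose a grid $0=y_0<y_1<\cdots$ with steps $h_n=y_{n+1}-y_n$, an index $N\le\infty$, and actions $a_n=u^*(s_n)$ with $s_n\in(y_n,y_{n+1})$. For $n<N$, the clock uses $a_n$ for an exponential time $\xi_n$ of mean $h_n$ and then moves on. If $N<\infty$, it uses $a_N$ for ever.

The first construction is a line. Let $\nu$ be the probability density on $[0,\infty)$ proportional to $\sqrt{\sigma(y)}+\varepsilon e^{-b_0y/2}$. Define $y_n$ by $\int_0^{y_n}\nu=n/k$, so that $y_k=\infty$. Let $N\le k-1$ be the first index with $h_N>1$. Each cell has mass $1/k$, and $[y_N,y_N+1]$ has mass at most $1/k$. Therefore
\begin{equation}\label{mesh}
h_n\le1\ \text{ and }\ kh_n\le C_\varepsilon e^{b_0y_n/2}\quad(n<N),\qquad e^{-b_0y_N}\le C_\varepsilon k^{-2},
\end{equation}
where $C_\varepsilon$ depends only on $\varepsilon,b,B$.

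The second construction, for periodic problems, is a line leading into a cycle. Let $\nu$ be the probability density on $\DD$ proportional to $\sqrt{\hat\sigma}+\varepsilon$. Cut $\DD$ into $k-1$ cells of equal mass, add $y_*$ as a grid point, and repeat the cells of $[y_*,y_*+p)$ with period $p$. For almost every $s\ge y_*$ we have $u^*(s+lp)=u^*(s)$ for all $l\in\mathbb N$. So the $s_n$ can be chosen to make the actions repeat with the cells. One phase for each cell of $\DD$ then suffices. Here $N=y_N=\infty$, and \eqref{mesh} holds for large $k$, with a constant independent of $k$.

Let $n(y)$ be the index of the cell containing $y$. In both constructions $\nu$ is positive and almost everywhere continuous. Hence for almost every $y$, as $k\to\infty$,
\begin{equation}\label{cell}
kh_{n(y)}\to 1/\nu(y)\ \text{ for the line},\qquad kh_{n(y)}\to1/\nu(\fold y)\ \text{ for the cycle}.
\end{equation}

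\emph{Step 2: exact durations.} Let $v$ be the deterministic schedule obtained by replacing each $\xi_n$ by $h_n$. Let $y<y_N$ and $n=n(y)$. Since $H(s_n,a_n)\le H(s_n,u^*(y))$,
\[
\ell(y,a_n)\le\int_{s_n}^y\bigl[H_y(t,a_n)-H_y(t,u^*(y))\bigr]dt .
\]
The right side is at most $Ch_n$. It is $o(h_n)$ if $y\in\Y$, because then $a_n\to u^*(y)$. By \eqref{excess},
\[
F(0,v)-\varphi(0)\le\int_0^{y_N}e^{-by}\ell(y,v_y)\,dy+Ce^{-by_N}.
\]
By \eqref{mesh} and dominated convergence, $k(F(0,v)-\varphi(0))$ is at most $C_\varepsilon$ and tends to zero.

\emph{Step 3: random durations.} We make the durations random one at a time. Put $S_n=\xi_0+\dots+\xi_{n-1}$ and $\Psi_n(x)=F(x,v_{y_n+\,\cdot})$. Let $P_n(x,s)$ be the value of $F(x,\cdot)$ at the schedule which uses $a_n$ for time $s$ and then follows $v_{y_{n+1}+\,\cdot}$. Telescoping, with bounded convergence if $N=\infty$, gives
\[
\E F(0,A)-F(0,v)=\sum_{n<N}\E\Bigl[D_{S_n}(0,A)\bigl(P_n(S_n,\xi_n)-P_n(S_n,h_n)\bigr)\Bigr].
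\]
Put $R_n=f(\cdot,a_n)-\beta(\cdot,a_n)\Psi_{n+1}+\Psi_{n+1}'$. Then
\begin{align*}
\partial_sP_n(x,s)&=D_s(x,a_n)R_n(x+s),\\
\partial_s^2P_n(x,s)&=D_s(x,a_n)\bigl[R_n'(x+s)-\beta(x+s,a_n)R_n(x+s)\bigr],
\end{align*}
and both are bounded by $C$. The variable $\xi_n$ has mean $h_n$ and is independent of $(S_n,D_{S_n}(0,A))$. So the linear term in Taylor's formula has mean zero, and the $n$th summand equals $h_n^2G_n$, where
\[
G_n=\tfrac12\,\E\bigl[D_{S_n}(0,A)\,(\xi_n/h_n-1)^2\,\partial_s^2P_n(S_n,\zeta_n)\bigr]
\]
and $\zeta_n$ lies between $h_n$ and $\xi_n$. Since $1+bh\ge e^{b_0h}$ for $0\le h\le1$,
\[
|G_n|\le C\,\E e^{-bS_n}=C\prod_{l<n}(1+bh_l)^{-1}\le Ce^{-b_0y_n}.
\]

Fix $y\in\Y$, put $n=n(y)$ and let $k\to\infty$. By \eqref{mesh}, $y_N\to\infty$ and the mesh tends to zero on bounded sets. By Kolmogorov's inequality, $\max_{l\le n}|S_l-y_l|\to0$ in probability. Hence $A_t\to u^*(t)$ in probability for each $t\in\Y\cap(0,y)$. It follows that $D_{S_n}(0,A)\to w(y)$, $S_n\to y$ and $\zeta_n\to0$ in probability.

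Also $a_n\to u^*(y)$, and $v_{y_{n+1}+t}\to u^*(y+t)$ whenever $y+t\in\Y$. Thus $v_{y_{n+1}+\,\cdot}\to v^y$ in $\R$. By Lemmas \ref{reg} and \ref{sens}, the values of $\Psi_{n+1}$, $\Psi_{n+1}'$, $\Psi_{n+1}''$ at $S_n+\zeta_n$ converge in probability to $\varphi(y)$, $\varphi'(y)$, $F_{xx}(y,v^y)$. At that point, therefore, $R_n\to H^*(y)+\varphi'(y)=0$ and $R_n'\to W(y)$. The factor $(\xi_n/h_n-1)^2$ has a fixed law with mean one, and the other factors are bounded. We conclude that $G_{n(y)}\to\sigma(y)$.

Now
\[
k\sum_{n<N}h_n^2G_n=\int_0^{y_N}kh_{n(y)}G_{n(y)}\,dy ,
\]
and the integrand is bounded by $C_\varepsilon e^{-b_0y/2}$. Together with Step 2, the line with $\varepsilon=1$ gives $\Delta_k^s\le C/k$. By \eqref{cell} and dominated convergence, $k$ times the loss tends to
\[
\int_0^\infty\frac{\sigma}{\nu}\le\gamma\Bigl(\gamma+\frac{2\varepsilon}{b_0}\Bigr)\qquad\text{or}\qquad\int_\DD\frac{\hat\sigma}{\nu}\le\gamma\bigl(\gamma+\varepsilon(y_*+p)\bigr),
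\]
for the line in the nonperiodic case and for the cycle in the periodic case, respectively. Let $\varepsilon\to0$.
\end{proof}

For the converse we have to assign an age to each phase of an arbitrary clock. We take the age at which, locally, that phase performs best.

\begin{lem}\label{lower}
We have $\liminf_k k\Delta_k\ge\gamma^2$.
\end{lem}
\begin{proof}
We may assume that $\bar y>0$. Fix $T>0$ and $\varepsilon\in(0,1)$ with $T+\varepsilon<\bar y$. For each $k$ choose a $k$-phase clock and an initial phase $z_0$ with $L(z_0,0)\le\Delta_k+k^{-2}$. By Lemma \ref{upper}, $L(z_0,0)=O(1/k)$. All statements below are for large $k$.

By \eqref{excess} and the Markov property,
\[
L(z,x)=\E_z\Bigl[\int_0^tD_s(x,A)\ell(x+s,A_s)ds+D_t(x,A)L(Z_t,x+t)\Bigr].
\]
So $D_t(0,A)L(Z_t,t)$ is a nonnegative supermartingale. By Lemma \ref{reg}, $L(z,\cdot)$ has a Lipschitz derivative. Differentiating at $t=0$ gives
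\begin{equation}\label{back}
L_x(z,x)+\ell(x,a(z))+\sum_{z'\ne z}q(z,z')\bigl[L(z',x)-L(z,x)\bigr]=\beta(x,a(z))L(z,x).
\end{equation}

Call a pair $(z,y)$ with $0\le y\le T$ \emph{good} if $L(z,y)<k^{-1/2}$. By Lemma \ref{stab},
\begin{equation}\label{close}
\sup\bigl\{\E_z\,d(A,v^y):(z,y)\text{ good}\bigr\}\to0 .
\end{equation}
Let $\tau$ be the first $t\in[0,T]$ at which $(Z_t,t)$ is not good, with $\tau=\infty$ if there is none. The maximal inequality for supermartingales gives
\begin{equation}\label{tau}
\PP(\tau\le T)\le e^{BT}k^{1/2}L(z_0,0)\to0 .
\end{equation}

\emph{Step 1: the displayed age.} Put
\[
g(y)=2(1-\varepsilon)\sigma(y+\varepsilon)/w(y),\qquad I_y=[y-\delta,y+\delta]\cap[0,\infty).
\]
The function $g$ is bounded away from zero on $[0,T]$. We claim that $\delta\in(0,\varepsilon)$ can be chosen, independently of $k$, so that for every good pair $(z,y)$
\begin{equation}\label{convex}
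L_{xx}(z,x)\ge g(y)\quad\text{for all }x\in I_y\cap\Y .
\end{equation}
Indeed, by Lemma \ref{sens},
\[
L_{xx}(z,x)=W(x)+\E_z\bigl[F_{xx}(x,A)-F_{xx}(x,v^x)\bigr].
\]
If $e^{-B\delta}\ge1-\varepsilon/2$, the monotonicity of $\sigma$ gives $W(x)\ge g(y)+\varepsilon\sigma(T+\varepsilon)$. The maps $F_{xx}$ and $x\mapsto v^x$ are uniformly continuous for $x\le T+1$. Hence, by \eqref{close}, the expectation is smaller than $\varepsilon\sigma(T+\varepsilon)$ in absolute value when $\delta$ is small and $k$ is large. This proves \eqref{convex}.

For a good pair, let $\theta(z,y)$ be the unique minimiser of $L(z,\cdot)$ on $I_y$, and let $\uL(z,y)$ be the minimum. For other pairs put $\uL(z,y)=0$. By \eqref{convex}, a good pair satisfies
\begin{equation}\label{quad}
L(z,x)\ge\uL(z,y)+\tfrac12g(y)\bigl(x-\theta(z,y)\bigr)^2,\qquad x\in I_y .
\end{equation}
Taking $x=y$ gives
\[
|\theta(z,y)-y|\le r_k:=\bigl(2k^{-1/2}/\textstyle\inf_{[0,T]}g\bigr)^{1/2}\to0 .
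\]
Once $r_k\le\delta/2$, this has two consequences. First, $\theta(z,y)$ is not the right end of $I_y$, so $L_x(z,\theta(z,y))\ge0$. Second,
\begin{equation}\label{const}
\theta(z,y)=\theta(z,y')\quad\text{if $(z,y)$ and $(z,y')$ are good and }|y-y'|\le\delta/2,
\end{equation}
because both points lie in $I_y\cap I_{y'}$. We call $\Theta_t=\theta(Z_t,t)$ the displayed age. It is defined for $t\leq T$ with $t<\tau$, it stays within $r_k$ of $t$, and it moves only when $Z$ jumps.

\emph{Step 2: every jump of the displayed age is paid for.} Put
\[
\Gamma(z,z',y)=\tfrac12g(y)\bigl(\theta(z',y)-\theta(z,y)\bigr)^2
\]
if $(z,y)$ and $(z',y)$ are both good, and $\Gamma(z,z',y)=0$ otherwise. Let $(z,y)$ be good. For every $z'$ we have
\[
L(z',\theta(z,y))\ge\uL(z',y)+\Gamma(z,z',y).
\]
This is \eqref{quad} if $(z',y)$ is good, and the right side is zero otherwise. Evaluate \eqref{back} at $x=\theta(z,y)$, where its first two terms are nonnegative. We obtain
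\begin{equation}\label{drift}
\sum_{z'\ne z}q(z,z')\bigl[\uL(z',y)-\uL(z,y)+\Gamma(z,z',y)\bigr]\le\bigl(\beta(y,a(z))+Br_k\bigr)\uL(z,y).
\end{equation}

Put $\tilde D_t=e^{-Br_kt}D_t(0,A)$ and $\Xi_t=\tilde D_t\,\uL(Z_t,t)$. By \eqref{const}, the factor $\uL(Z_t,t)$ is constant between jumps of $Z$ before $\tau$. If $\tau$ is reached without a jump of $Z$, this factor drops to zero. Since holding times have no atoms, almost surely $(Z_{t-},t)$ is good at every jump time $t\le T\wedge\tau$ of $Z$. With sums taken over these jump times, we therefore have
\begin{align*}
0\le\Xi_{T\wedge\tau}\le\Xi_0&-\int_0^{T\wedge\tau}\bigl(\beta(t,A_t)+Br_k\bigr)\Xi_t\,dt\\
&+\sum_{t\le T\wedge\tau}\tilde D_t\bigl[\uL(Z_t,t)-\uL(Z_{t-},t)\bigr].
\end{align*}
Add $\sum_{t\le T\wedge\tau}\tilde D_t\Gamma(Z_{t-},Z_t,t)$ to both ends and take expectations. On the right, replace the sums by their compensators and use \eqref{drift}. The result is
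\[
\E\sum_{t\le T\wedge\tau}\tilde D_t\,\Gamma(Z_{t-},Z_t,t)\le\Xi_0\le L(z_0,0).
\]
Let $\Omega_k$ be the event that $\tau=\infty$ and $\tilde D_t\ge(1-\varepsilon)w(t)$ for all $t\le T$. The function $v\mapsto\sup_{t\le T}|D_t(0,v)-w(t)|$ is continuous and vanishes at $v^0$. So Lemma \ref{stab} and \eqref{tau} give $\PP(\Omega_k)\to1$. Writing $s(t)=\sigma(t+\varepsilon)1_{\{t\le T\}}$, we have shown that
\begin{equation}\label{qv}
L(z_0,0)\ge(1-\varepsilon)^2\,\E\Bigl[1_{\Omega_k}\sum_{t\le T}s(t)(\Theta_t-\Theta_{t-})^2\Bigr].
\end{equation}

\emph{Step 3: counting phases.} Fix finitely many disjoint compact intervals $J_l\subset\DD$, independent of $k$, with lengths $0<|J_l|\le\delta/2$. In the periodic case we require that they avoid $y_*$. The set $\{y:\fold y\in J_l\}$ is then a disjoint union of translates of $J_l$, which we call its copies. Put
\[
K_l=\{z:\ (z,y)\text{ is good for some $y\le T$ with }\fold y\in J_l\}.
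\]
The subsets $\{v^y:y\le T,\ \fold y\in J_l\}$ of $\R$ are compact, and they are disjoint by Lemma \ref{dial}. So they are a positive distance apart. By \eqref{close} and the triangle inequality, the sets $K_l$ are disjoint for large $k$. Thus $\sum_l|K_l|\le k$.

Let $J\subset[0,T]$ be a copy of $J_l$, and suppose that $\Omega_k$ occurs. For $t\in J$ we have $Z_t\in K_l$, and by \eqref{const} $\Theta_t$ is a function of $Z_t$ alone. Hence the running maximum of $\Theta$ over $J$ increases fewer than $|K_l|$ times. Its total increase is at least $|J_l|-2r_k$, and each increase is at most the simultaneous jump of $\Theta$. By the Cauchy--Schwarz inequality,
\[
\sum_{t\in J}(\Theta_t-\Theta_{t-})^2\ge(|J_l|-2r_k)^2/|K_l| .
\]
Let $s_l$ be the sum of $\min_Js$ over all copies $J$ of $J_l$. Copies not contained in $[0,T]$ contribute zero. A second use of the same inequality gives, on $\Omega_k$,
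\[
\sum_{t\le T}s(t)(\Theta_t-\Theta_{t-})^2\ge\sum_{l:\,s_l>0}\frac{s_l(|J_l|-2r_k)^2}{|K_l|}\ge\frac1k\Bigl(\sum_l\sqrt{s_l}\,(|J_l|-2r_k)\Bigr)^2 .
\]
With \eqref{qv} this yields
\[
\liminf_kk\Delta_k\ge(1-\varepsilon)^2\Bigl(\sum_l\sqrt{s_l}\,|J_l|\Bigr)^2 .
\]
Since $s$ is nonincreasing, $s_l$ is the value of $\hat s(x)=\sum_{\fold y=x}s(y)$ at the right end of $J_l$. The function $\hat s$ is bounded, has bounded support, and is monotone on each of at most two intervals which make up $\DD$. So the last sum can be brought arbitrarily close to $\int_\DD\sqrt{\hat s}$. Finally let $\varepsilon\downarrow0$ and then $T\uparrow\bar y$. By monotone convergence this integral tends to $\gamma$.
\end{proof}

The two lemmas give the following result.

\begin{thm}\label{one}
Assume (B1) and (B2). Then $\Delta_k\le\Delta_k^s\le C/k$, where $C$ depends only on $b$ and $B$, and
\[
\lim_{k\to\infty}k\Delta_k=\lim_{k\to\infty}k\Delta_k^s=\gamma^2 .
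\]
\end{thm}

\begin{ex}
Suppose that $u^*$ is piecewise constant, with switches at the ages $0<t_1<\dots<t_n$. Then $\mu$ consists of atoms of mass
\[
\kappa_l=H_y(t_l,u^*(t_l-))-H_y(t_l,u^*(t_l+))
\]
at these ages. With $t_0=0$, we get
\[
\lim_kk\Delta_k=\frac12\Bigl[\sum_{l=1}^n(t_l-t_{l-1})\Bigl(\sum_{r\ge l}w(t_r)\kappa_r\Bigr)^{1/2}\Bigr]^2 .
\]
For $n=1$ the loss is asymptotically $\frac12w(t_1)\kappa_1\cdot t_1^2/k$. The factor $t_1^2/k$ is the Aldous--Shepp bound for the variance of a timer with $k$ phases and mean $t_1$.
\end{ex}

\begin{rem}
Step 2 in the proof of Lemma \ref{upper} shows that $k$ actions, switched at exact times, lose only $o(1/k)$. So the term $\gamma^2/k$ is due entirely to the randomness of the clock.
\end{rem}

\section{Infinite Horizon Discounted Cost}
Fix $\alpha>0$, and let $J_\alpha(i)$ be the expected discounted cost of a controller started in state $i$ at age zero. Given a bounded function $V$ on $S$, attach to each state $j$ the sojourn problem with data
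\[
f_j(y,u)=c(j,y,u)+\sum_{l\ne j}\lambda_{jl}(y,u)V(l),\qquad\beta_j=\alpha+\Lambda_j .
\]
By (A1) and (A2), these satisfy (B1) with constants independent of $j$. We mark the objects of Sections 2 and 3 with the index $j$. Put
\[
P_{jl}(v)=\int_0^\infty D_{j,t}(0,v)\lambda_{jl}(t,v_t)\,dt\quad(l\ne j),\qquad P_{jj}(v)=0 .
\]
The row sums are at most $M/(\alpha+M)$. So $V\mapsto(\varphi_j(0))_j$ is a contraction of $\ell^\infty$, and we take $V$ to be its fixed point.

Condition on the past up to $T_n$ and on $A^n$. By \eqref{dens}, the discounted cost of the $n$th sojourn plus $e^{-\alpha T_{n+1}}V(X_{n+1})$ has conditional mean $e^{-\alpha T_n}F_{X_n}(0,A^n)$. Summing over $n$ gives
\begin{equation}\label{dsum}
J_\alpha(i)-V(i)=\sum_{n\ge0}\E\Bigl[e^{-\alpha T_n}\bigl(F_{X_n}(0,A^n)-\varphi_{X_n}(0)\bigr)\Bigr].
\end{equation}
The same identity holds for age-dependent controls. Thus $V$ is the value function $V_\alpha$, in agreement with \cite[Theorem 3.1]{GS}. Our last assumption for this criterion is:

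\medskip\noindent\textbf{(A3)} The sojourn problem of every state satisfies (B2).

\begin{ex}
Assumption (A3) holds if $U$ is a compact convex subset of a Euclidean space, the rates are affine in $u$, and $c$ is strictly convex in $u$. In particular, (A1)--(A3) hold for the shock model in the introduction of \cite{GS} when its maintenance cost is continuous and strictly convex, and its operating cost is bounded with two bounded continuous derivatives in the age.
\end{ex}

Put $P^*_{jl}=P_{jl}(v_j^0)$ and $N_\alpha=\sum_{n\ge0}(P^*)^n$. For a controller started in $i$, put $\chi_n(j)=\E[e^{-\alpha T_n};X_n=j]$ and $\chi=\sum_n\chi_n$.

\begin{lem}\label{occ}
Assume (A1)--(A3). Along any sequence of controllers with $J_\alpha(i)\to V_\alpha(i)$, we have $\chi\to N_\alpha(i,\cdot)$ in $\ell^1$.
\end{lem}
\begin{proof}
By Lemma \ref{reg}, each $P_{jl}$ and each row sum is continuous on $\R$. By Scheff\'e's lemma, $v\mapsto P_{j\cdot}(v)$ is continuous into $\ell^1$. Since $\chi_{n+1}=\E[e^{-\alpha T_n}P_{X_n\cdot}(A^n)]$,
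\[
\|\chi_{n+1}-\chi_nP^*\|_1\le\sum_j\E\bigl[e^{-\alpha T_n}\|P_{j\cdot}(A^n)-P^*_{j\cdot}\|_1;\,X_n=j\bigr].
\]
The $j$th term tends to zero by Lemma \ref{stab} and \eqref{dsum}, and it is at most $2\chi_n(j)$. So the sum tends to zero if $\chi_n$ converges in $\ell^1$. By induction, $\chi_n\to(P^*)^n(i,\cdot)$ in $\ell^1$ for every $n$. The bound $\|\chi_n\|_1\le(M/(\alpha+M))^n$ allows us to sum over $n$.
\end{proof}

\begin{thm}\label{disc}
Assume (A1)--(A3). Let $V_\alpha^k(i)$ be the infimum of $J_\alpha(i)$ over all $k$-phase controllers. Then for every $i$
\[
\lim_{k\to\infty}k\bigl(V_\alpha^k(i)-V_\alpha(i)\bigr)=\sum_jN_\alpha(i,j)\,\gamma_j^2 .
\]
The limit is attained by controllers which use a simple clock in each state and always start it from the same phase.
\end{thm}
\begin{proof}
By Theorem \ref{one}, $k\Delta_{j,k}$ and $k\Delta^s_{j,k}$ are bounded uniformly in $j$ and $k$, and both tend to $\gamma_j^2$. In each state $j$, use a simple clock and an initial phase with loss at most $\Delta^s_{j,k}+k^{-2}$. By \eqref{dsum},
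\[
J_\alpha(i)-V_\alpha(i)\le\sum_j\chi(j)\bigl(\Delta^s_{j,k}+k^{-2}\bigr)=O(1/k).
\]
So Lemma \ref{occ} applies, and $k$ times this sum tends to the stated limit.

Conversely, \eqref{dsum} shows that every $k$-phase controller satisfies
\[
J_\alpha(i)-V_\alpha(i)\ge\sum_j\chi(j)\Delta_{j,k}.
\]
Choose controllers whose cost is within $k^{-2}$ of $V_\alpha^k(i)$. By the first part, Lemma \ref{occ} applies to them too, and this gives the lower bound.
\end{proof}

\section{Infinite Horizon Average Cost}
As in \cite{GS}, the average cost is $J(i)=\limsup_n\E\,\mathcal C_n/\E\,T_n$, where $\mathcal C_n$ is the cost incurred up to $T_n$. We assume:

\medskip\noindent\textbf{(A4)} The set $S$ is finite, and there are a state $0$ and a $\delta_0>0$ such that $\lambda_{j0}\ge\delta_0$ for all $j\ne0$.

\medskip
Given a number $\rho$ and a function $h$ on $S$, the sojourn problem of state $j$ now has data
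\[
f_j(y,u)=c(j,y,u)-\rho+\sum_{l\ne j}\lambda_{jl}(y,u)h(l),\qquad\beta_j=\Lambda_j .
\]
We fix a solution $(\rho,h)$ of the optimality equation $h(j)=\varphi_j(0)$, $j\in S$; compare \cite[Section 4]{GS}. To see that one exists, put $h(0)=0$. For given $\rho$, the equations with $j\ne0$ define the fixed point of a contraction with modulus $1-\delta_0/M$. The resulting value of $\varphi_0(0)$ is continuous in $\rho$. It is nonnegative at $\rho=0$ and nonpositive at $\rho=\sup c$, so it vanishes somewhere.

The argument which gave \eqref{dsum} now gives
\[
\E[\mathcal C_n-\rho T_n+h(X_n)]-h(i)=\mathcal L_n:=\sum_{r<n}\E\bigl[F_{X_r}(0,A^r)-\varphi_{X_r}(0)\bigr].
\]
Since $n/M\le\E T_n\le n/m$, it follows that
\begin{equation}\label{asum}
J(i)-\rho=\limsup_n\mathcal L_n/\E T_n .
\end{equation}
This also holds for age-dependent controls, so $\rho$ is their optimal average cost.

In this section (A3), $\gamma_j$, $P_{jl}$ and $P^*$ refer to the new data. The matrix $P^*$ is stochastic. It has a unique stationary law $\pi$, because $P^*_{j0}>0$ for $j\ne0$. Let $\bar\tau_j(v)=\int_0^\infty D_{j,t}(0,v)dt$ be the mean sojourn time, and put
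\[
N(j)=\pi_j\Big/\sum_l\pi_l\bar\tau_l(v_l^0).
\]
This is the long-run number of sojourns in $j$ per unit time under the optimal control.

\begin{thm}\label{avg}
Assume (A1)--(A4). Let $\rho^k(i)$ be the infimum of $J(i)$ over all $k$-phase controllers. Then for every $i$
\[
\lim_{k\to\infty}k\bigl(\rho^k(i)-\rho\bigr)=\sum_jN(j)\,\gamma_j^2 .
\]
The limit is attained by controllers of the kind described in Theorem \ref{disc}.
\end{thm}
\begin{proof}
Consider any sequence of $k$-phase controllers with $J(i)\to\rho$. By \eqref{asum} we can choose $n=n_k\ge k$ such that $\mathcal L_n/\E T_n$ is within $k^{-2}$ of $J(i)-\rho$. Then $\mathcal L_n/n\to0$. Put $\chi(j)=n^{-1}\sum_{r<n}\PP(X_r=j)$. We have
\[
\|\chi-\chi P^*\|_1\le\frac2n+\frac1n\sum_{r<n}\E\,\|P_{X_r\cdot}(A^r)-P^*_{X_r\cdot}\|_1 ,
\]
\[
\Bigl|\frac{\E T_n}n-\sum_j\chi(j)\bar\tau_j(v_j^0)\Bigr|\le\frac1n\sum_{r<n}\E\,\bigl|\bar\tau_{X_r}(A^r)-\bar\tau_{X_r}(v^0_{X_r})\bigr| .
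\]
The functions $P_{jl}$ and $\bar\tau_j$ are continuous by Lemma \ref{reg}, and $S$ is finite. So both right sides tend to zero by Lemma \ref{stab}. Hence $\chi\to\pi$, and $n\chi(j)/\E T_n\to N(j)$.

Controllers built from simple clocks as in the proof of Theorem \ref{disc} satisfy $J(i)-\rho=O(1/k)$, by \eqref{asum}. They also satisfy $\mathcal L_n\le n\sum_j\chi(j)(\Delta^s_{j,k}+k^{-2})$. Theorem \ref{one} now gives the upper bound. Every $k$-phase controller satisfies $\mathcal L_n\ge n\sum_j\chi(j)\Delta_{j,k}$. Applying this to controllers whose cost is within $k^{-2}$ of $\rho^k(i)$ gives the lower bound.
\end{proof}

The next example shows the effect of periodicity.

\begin{ex}
A machine works in state $0$ and is repaired in state $1$. While it works, a setting $u\in U=\mathbb R/2\pi\mathbb Z$ should follow an angle $\psi(y)$ which depends on the age. Let
\[
\lambda_{01}(y,u)=2-\cos(u-\psi(y)),\qquad\lambda_{10}=1,
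\]
\[
c(0,y,u)=0,\qquad c(1,y,u)=2-\cos u,
\]
where $\psi'$ and $\psi''$ are bounded and continuous. Then $\rho=\frac12$, $\varphi_0\equiv h(0)=0$ and $\varphi_1\equiv h(1)=\frac12$. We have
\[
H_0(y,u)=\tfrac12\bigl(1-\cos(u-\psi(y))\bigr),\qquad H_1(y,u)=1-\cos u .
\]
So (A1)--(A4) hold, with $u_0^*=\psi$ modulo $2\pi$, $\gamma_1=0$ and $N(0)=\frac12$. By \eqref{mu},
\[
\sigma_0(y)=\frac14\int_y^\infty e^{-s}\psi'(s)^2\,ds .
\]
If $\psi(y)=\omega y$ with $\omega>0$, the problem of state $0$ is periodic, with $y_*=0$ and $p=2\pi/\omega$. Theorem \ref{avg} gives
\[
\lim_kk\bigl(\rho^k(i)-\rho\bigr)=\frac{\omega^2}2\tanh\frac{\pi}{2\omega}.
\]
If $\psi(y)=\omega y+\varepsilon e^{-y}$ with $\varepsilon\ne0$, the problem is not periodic. The limit is then $\frac12(\int_0^\infty\sqrt{\sigma_0})^2$, which tends to $\omega^2/2$ as $\varepsilon\to0$. Thus the constant is discontinuous in the rates, even under uniform convergence of the rates and all their derivatives. The jump is by the factor $\coth(\pi/2\omega)$, which is unbounded in $\omega$.
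\end{ex}

\section{Conclusions}
Under (A1)--(A3), and (A4) for the average cost, we have found the exact first order cost of replacing the age by a Markov chain with $k$ phases. It is determined by the timing sensitivities, by how often the optimal process enters each state, and by the eventual periodicity, if any, of the optimal schedules. Branching, mixed actions and memory carried across jumps give no gain at this order.

Some cases remain open. When the constant vanishes, as it does for finitely many switches with all $\kappa_l=0$, we prove only that the loss is $o(1/k)$. When (A3) fails, the designer can choose among several optimal schedules, and we have not determined the resulting constant. Finally, our clocks may have arbitrarily large rates, and these may depend on the state. The lower bounds remain valid if such freedom is restricted, but they need not remain sharp.

\end{document}
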